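# EXACT CONDITIONS FOR THE UNIFORM CONVERGENCE OF THE NADARAYA-WATSON ESTIMATE

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Kernel regression, uniform consistency, necessary and sufficient conditions, heavy-tailed noise. *AMS subject classifications:* Primary 62G08; secondary 60F15.

## ABSTRACT

Let $m_n$ be the Nadaraya-Watson estimate of a bounded regression function $m$ on $\mathbb R^d$, computed from i.i.d. data with a bounded kernel that is a nonincreasing function of an $\ell_p$ norm ($p$ an integer or $\infty$). For an arbitrary distribution of $X$ and arbitrary deterministic bandwidths, we determine when $\operatorname{ess\,sup}_A|m_n-m|\to0$ for all noises with a bounded conditional moment of order $q>1$. Besides a vanishing bias, the answer involves one deterministic function $\psi_n(z)$, which measures the largest weight available to an observation at $z$. Convergence in probability corresponds to uniform integrability of $n\psi_n^q(X)$, and almost sure convergence to $E\sup_n n\psi_n^q(X)<\infty$. A third criterion covers complete convergence. Parallel criteria hold for generalized Gaussian noise when the positive values of the kernel are bounded away from zero. For the class of designs of Devroye (1978), we deduce explicit necessary and sufficient conditions on the kernel and bandwidths under both kinds of noise.

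## 1. INTRODUCTION

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $\mu$ be the distribution of $X$. The estimate of $m(x)=E\{Y\mid X=x\}$ due to Nadaraya (1964) and Watson (1964) is

$$m_n(x)=\sum_{i=1}^nY_iK_n(x,X_i)\Big/\sum_{i=1}^nK_n(x,X_i),\qquad K_n(x,z)=K((x-z)/h_n).\tag{1}$$

Fix a Borel set $A$ with $\mu(A)>0$. We ask when

$$\Delta_n=\operatorname*{ess\,sup}_{x\in A}|m_n(x)-m(x)|\to0,\tag{2}$$

the essential supremum being taken with respect to $\mu$. Where the denominator in (1) vanishes, the error is counted as infinite.

Devroye (1978) established (2) for radial kernels without assuming a density. He took $A$ compact, $m$ bounded and continuous, $h_n\to0$, and $\mu$ bounded below by $ar^d$ on small balls of radius $r$ centred in $A$. For generalized Gaussian noise, his Theorem 1 requires $nh_n^d/\log n\to\infty$ and a kernel with finitely many values. His Theorem 2 admits other kernels if $nh_n^{2d}/\log n\to\infty$. For noise with a bounded conditional moment of order $q\ge2$, he treats kernels with $k+1$ values and needs at least

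$$nh_n^d/n^{tk/(q-1)}\to\infty,\tag{3}$$

where $t\ge2$ depends on the dimension and the norm.

Subsequent work has mostly assumed a positive density. In that setting Collomb (1979) showed that $nh_n^d/\log n\to\infty$ is necessary for the usual kernels, and Mack and Silverman (1982) obtained rates. Einmahl and Mason (2005) proved strong uniform consistency, with rates and uniformly in the bandwidth, for compactly supported kernels. They require $nh^d/\log n\to\infty$ for bounded $Y$, and $nh^d\ge cn^{2/q}(\log n)^{1-2/q}$ under a conditional moment of order $q>2$. Bettinger, Portier and Saumard (2025) give finite-sample bounds for unweighted local averages with sub-Gaussian noise. Closest in spirit to the present paper are Giné, Koltchinskii and Zinn (2004). Under regularity assumptions, they found exact conditions for weighted uniform convergence of kernel *density* estimates by comparing the error with its largest summand.

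Our main result, Theorem 1, is a necessary and sufficient condition for (2) to hold for all noises with a bounded conditional moment of order $q>1$. It applies to each individual $\mu$, with no density, no lower bound on the mass of balls and no regularity of $\{h_n\}$. We know of no earlier criterion of this kind. Theorem 2 deals with generalized Gaussian noise. Theorem 3 returns to Devroye's class of designs and replaces his conditions by exact ones. We do not study rates or data-dependent bandwidths.

## 2. MAIN RESULTS

Throughout, $m$ is a bounded Borel function, $c_m=\sup|m|$, the $h_n$ are arbitrary positive numbers, and the following is assumed.

**CONDITION 1.** *$K(x)=L(\|x\|)$, where $\|\cdot\|$ is an $\ell_p$ norm ($p$ a positive integer or $\infty$), $L\ge0$ is nonincreasing, $L(0)=1$, and $L(u^*)>0$ for some $u^*>0$.*

This is Devroye's kernel condition, normalized, without his requirement $u^dL(u)\to0$.

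By a *noise* we mean a conditional distribution of $\varepsilon=Y-m(X)$ given $X$, with mean zero. We use Devroye's two classes. The noise is

- *uniformly $L_q$* if $E\{|\varepsilon|^q\mid X\}\le c$ a.s. for some $c<\infty$;
- *uniformly generalized Gaussian* if, for some $\sigma,c>0$, $E\{e^{\lambda\varepsilon}\mid X\}\le\exp\{\sigma^2\lambda^2/(2(1-|\lambda|c))\}$ a.s. for all $|\lambda|<1/c$.

Expanding the exponential shows that the second property holds if $E\{e^{\theta|\varepsilon|}\mid X\}\le2$ a.s. for some $\theta>0$. Complete convergence in (2) means that $\sum_nP\{\Delta_n>\delta\}<\infty$ for all $\delta>0$.

Put $p_n(x)=EK_n(x,X)$, and define

$$b_n(x)=\inf\{b>0:\ nE\min(1,K_n(x,X)/b)\le1/4\},$$

$$w_{n,x}(z)=\min(1,K_n(x,z)/b_n(x)),\qquad \psi_n(z)=\operatorname*{ess\,sup}_{x\in A}w_{n,x}(z).\tag{4}$$

In (4), $0/0=0$ and $c/0=\infty$ for $c>0$. We always have $nEw_{n,x}(X)\le1/4$, with equality if $b_n(x)>0$. Also $b_n(x)\le4np_n(x)$, with equality if $4np_n(x)>1$. Thus $\psi_n(z)$ is ordinarily just $\operatorname{ess\,sup}_x K_n(x,z)/(4np_n(x))$. The truncation, familiar from weak laws of large numbers, serves to cover all $\mu$.

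The bias is

$$B_n=\operatorname*{ess\,sup}_{x\in A}|\bar m_n(x)-m(x)|,\qquad\bar m_n(x)=4nE\{w_{n,x}(X)m(X)\}.$$

We set $B_n=\infty$ if $b_n$ vanishes on a subset of $A$ of positive measure. When $4np_n(x)>1$, $\bar m_n(x)$ is the usual ratio $E\{K_n(x,X)Y\}/p_n(x)$.

For a continuous, strictly increasing $\phi:[0,1]\to[0,1]$ with $\phi(0)=0$, consider three conditions:

$$\text{the sequence } n\phi(\psi_n(X))\text{ is uniformly integrable},\tag{5}$$

$$E\sup_n\ n\phi(\psi_n(X))<\infty,\tag{6}$$

$$E\sup_{0<t\le1}\ \phi(t)\sum_{n}nI\{\psi_n(X)\ge t\}<\infty.\tag{7}$$

Clearly (7) implies (6), and (6) implies (5).

**THEOREM 1.** *Let $q>1$ and $\phi(t)=t^q$, and fix $\mu$, $A$, $m$, $K$ and $\{h_n\}$. Then $\Delta_n\to0$ for every uniformly $L_q$ noise*

*(a) in probability if and only if $B_n\to0$ and (5) holds;*

*(b) almost surely if and only if $B_n\to0$ and (6) holds;*

*(c) completely if and only if $B_n\to0$ and (7) holds.*

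As an illustration, let $\mu$ have density proportional to $z^\alpha$ on $A=[0,1]$, with $\alpha>0$. Let $m$ be continuous, $L=I_{[0,1]}$ and $h_n\to0$. If $nh_n^{1+\alpha}\to\infty$, then $B_n\to0$ and $\psi_n(z)\asymp1/(nh_n(z+h_n)^\alpha)$.

- Let $\alpha(q-1)<1$ and $\liminf n^{1-1/q}h_n>0$. Then $n\psi_n^q(z)\le Cz^{-\alpha q}$, so (6) holds. The zero of the density costs nothing compared with the uniform design (see Theorem 3).
- Let $\alpha(q-1)>1$ and $nh_n^{1+\alpha}=(\log n)^\gamma$ for $n\ge2$, with $\gamma>0$. Then $nE\psi_n^q(X)\asymp(\log n)^{-\gamma(q-1)}$, and $\sup_nn\psi_n^q(z)\asymp z^{-1-\alpha}|\log z|^{-\gamma(q-1)}$ as $z\to0$. So convergence in probability always holds, while almost sure convergence holds for all uniformly $L_q$ noises exactly when $\gamma(q-1)>1$.

**THEOREM 2.** *Let $\phi_\theta(t)=e^{-\theta/t}$, with $\phi_\theta(0)=0$.*

*(a) Suppose that $\kappa=\inf\{L(u):L(u)>0\}>0$. Then $\Delta_n\to0$ in probability (almost surely, completely) for every uniformly generalized Gaussian noise if and only if $B_n\to0$ and (5) (respectively (6), (7)) holds with $\phi=\phi_\theta$ for every $\theta>0$.*

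*(b) For any kernel satisfying Condition 1, these conditions on $\psi_n$ remain necessary. For complete convergence it suffices that $B_n\to0$ and $\operatorname{ess\,inf}_A np_n/\log n\to\infty$.*

Part (a) covers all the kernels in Devroye's Theorem 1. For other kernels, we do not settle the generalized Gaussian case at an individual $\mu$. We do settle it for Devroye's class of designs, to which we now turn. Let $S(x,r)$ be the closed ball with centre $x$ and radius $r$.

**CONDITION 2.** *$A$ is compact, $m$ is continuous on the support of $\mu$, and for some $a,r_0>0$ we have $\mu(S(x,r))\ge ar^d$ whenever $x\in A$ and $r\le r_0$.*

Put

$$V_n=d\int_0^1L(r/h_n)\,r^{d-1}\,dr.$$

**THEOREM 3.** *Fix $K$, $\{h_n\}$, a class of noises and a mode of convergence. Then (2) holds for all noises in the class and all $(\mu,A,m)$ satisfying Condition 2 if and only if*

$$L(r/h_n)/V_n\to0\quad\text{for every }r>0,\tag{8}$$

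*and the corresponding condition below is met.*

*(a) Uniformly generalized Gaussian noise, any of the three modes: $nV_n/\log n\to\infty$.*

*(b) Uniformly $L_q$ noise, $q>1$, convergence in probability or almost surely: $\liminf n^{1-1/q}V_n>0$.*

*(c) Uniformly $L_q$ noise, $q>1$, complete convergence: $\sum_nnI\{nV_n\le s\}=O(s^q)$ as $s\to\infty$.*

Since $V_n\le1$, (8) forces $h_n\to0$. If $h_n\to0$, then $V_n\ge ch_n^d$, and $V_n\asymp h_n^d$ when $K$ is integrable. In particular, (8) follows from $h_n\to0$ and $u^dL(u)\to0$. So Theorem 3 contains both of Devroye's theorems.

For almost sure convergence, (3) can be replaced by $nh_n^d\ge cn^{1/q}$, for every $q>1$ and all of his kernels. This is the scale of the largest of $n$ errors, and no logarithmic factor is needed. The condition in (c) holds when $nh_n^d\ge cn^{2/q}$, so (3) already gives complete convergence.

Non-integrable kernels can cross Collomb's threshold. For $L(u)=\min(1,u^{-d})$ and $h_n\le1$, we have $V_n=h_n^d(1+d\log(1/h_n))$. Conditions (8) and (a) then reduce to

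$$h_n\to0,\qquad nh_n^d\to\infty.$$

The logarithmic gain from the tail $u^{-d}$ also underlies the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998).

With a suitable kernel, the lower bound in Condition 2 can be dropped altogether.

**COROLLARY.** *Let $L(u)=e^{-u^2}$ and $q>1$. Then $\Delta_n\to0$ almost surely for every $\mu$, every compact $A$ with $\mu(A)>0$, every bounded $m$ continuous on the support of $\mu$ and every uniformly $L_q$ noise if and only if $h_n\to0$ and $\liminf h_n^2\log n>0$.*

Theorem 1 rests on the following inequality. Let $\mathcal G_N$ be the class of all functions $g(z)=\ell(\|z-x\|)$, with $x\in\mathbb R^d$ and $\ell:[0,\infty)\to[0,1]$ nonincreasing, such that $NEg(X)\le1$.

**LEMMA 1.** *Let $(X,U),(X_1,U_1),\dots$ be i.i.d., with $U\ge0$ and $E\{U^q\mid X\}\le c$ for some $q>1$. Let $\Psi:\mathbb R^d\to[0,1]$ be Borel, and put*

$$\rho=NE\min\{1,(1+U)\Psi(X)\}^{2q}.$$

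*For each $\delta>0$ there is a constant $C=C(\delta,c,q,p,d)$ such that, outside an event of probability at most $C\rho$,*

$$\Big|\sum_{i=1}^nU_if(X_i)-nE\{Uf(X)\}\Big|\le\delta\tag{9}$$

*for all $n\le N$ and all $f=\min(g,\Psi)$ with $g\in\mathcal G_N$.*

Unlike a union bound combined with the Fuk-Nagaev inequality, this contains no covering number and no exponential term. Localizing an empirical process by an envelope is an idea of Alexander (1987), developed further by Giné and Koltchinskii (2006). Here the profile $\ell$ is arbitrary, so $\mathcal G_N$ is in general not a VC-subgraph class. The large values of $U$ therefore need a separate geometric argument.

## 3. PROOFS

A *ball* may be open or closed, with radius in $[0,\infty]$. Every set $\{g>t\}$ with $g\in\mathcal G_N$ is a ball. The classes of sets below have Borel parametrizations, so the events formed from them are analytic, and hence measurable after completion. Constants $C$ may change from line to line.

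We use two known facts.

**(F1)** There is an integer $v=v(p,d)$ such that balls pick out at most $(j+1)^v$ subsets of any $j$ points. Moreover, for any $j$ pairs $(y_i,z_i)$, the vector $(I\{\|x-y_i\|\le\|x-z_i\|\})_{i\le j}$ takes at most $(j+1)^v$ values as $x$ varies.

Indeed, both relations are semialgebraic, and the fibres of a semialgebraic set form a VC class (Stengle and Yukich, 1989; Laskowski, 1992). Sauer's (1972) lemma then gives the bounds.

**(F2)** For each finite measure $\lambda$ on $\mathbb R^d$, of total mass $|\lambda|$, and each $0<\pi\le1$, there is a measure $\tilde\lambda$ carried by at most $C\pi^{-3}$ points with $|\tilde\lambda(S)-\lambda(S)|\le\pi|\lambda|$ for all balls $S$.

To see this, take an empirical measure of $j$ points drawn from $\lambda/|\lambda|$. By the inequality of Vapnik and Chervonenkis (1971), its error on some ball exceeds $\pi$ with probability at most $8(j+1)^ve^{-j\pi^2/32}$. This is less than one for $j=\lceil C\pi^{-3}\rceil$.

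The next lemma is a local form of the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993). We prove it because the leading factor $M$ is essential.

**LEMMA 2.** *Let $Z_1,\dots,Z_N$ be independent, $\hat\nu=\sum_i\delta_{Z_i}$ and $\nu=E\hat\nu$. Let $\mathcal C$ be a class of subsets of a set $G$ with $\nu(G)\le M$. Suppose that $\mathcal C$ picks out at most $R(j+1)^r$ subsets of any $j$ points, where $r$ is a positive integer. Then, for $0<\eta\le1$ and $s>0$,*

$$P\{|\hat\nu(F)-\nu(F)|>\eta\nu(F)+s\text{ for some }F\in\mathcal C\}\le C_r(1+1/s)RM(1+M)^re^{-\eta s/32}.$$

*Proof.* If $M\le s$, the event requires some $Z_i$ to lie in $G$. So its probability never exceeds $M(1+1/s)$. This settles the case $\eta s<2$.

Let $\eta s\ge2$, and let $\hat\nu'$ be formed from an independent copy of the sample. Suppose that $F$ satisfies $a:=|\hat\nu(F)-\nu(F)|>\eta\nu(F)+s$. We have $\operatorname{Var}\hat\nu'(F)\le\nu(F)$ and $a^2\ge4\eta s\nu(F)$. By Chebyshev's inequality, $|\hat\nu'(F)-\nu(F)|\le a/2$ with conditional probability at least $1/2$. In that case $|\hat\nu(F)-\hat\nu'(F)|\ge a/2$ and $\hat\nu(F)+\hat\nu'(F)\le4a/\eta$. Hence

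$$(\hat\nu(F)-\hat\nu'(F))^2>\frac{\eta s}{16}\,(\hat\nu(F)+\hat\nu'(F)).\tag{10}$$

Exchange each $Z_i$ with its copy independently with probability $1/2$. Given the $2N$ points, Hoeffding's (1963) inequality bounds the probability of (10), for each $F$, by $2e^{-\eta s/32}$.

Let $\xi$ be the number of these points in $G$. There are at most $R(\xi+1)^r$ traces, and (10) is impossible if $\xi=0$. The $j$-th factorial moment of $\xi$ is at most $(2M)^j$, so

$$E\{(\xi+1)^rI\{\xi\ge1\}\}\le2^rE\xi^r\le C_rM(1+M)^r.\tag{11}$$

The lemma follows. Q.E.D.

*Proof of Lemma 1.* Fix $0<\eta\le1$. We show that the left side of (9) is at most $C_0\eta$, where $C_0$ depends only on $c$ and $q$. Other constants may depend on $\eta$. By enlarging $C$, we may assume that $\rho\le\rho_0$ for any fixed $\rho_0=\rho_0(\eta,c,q)\in(0,1]$.

For $k\ge0$, let

$$G_k=\{(z,u):(1+u)\Psi(z)>2^{-k}\},\qquad M_k=2^{2qk}\rho.$$

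By Markov's inequality, $NP\{(X,U)\in G_k\}\le M_k$. For all $r,\gamma>0$,

$$\sum_{k\ge1}M_k(1+M_k)^re^{-\gamma k^2}\le C(r,\gamma,q)\rho.\tag{12}$$

Split $uf(z)=\alpha(z,u)+\beta(z,u)$, where

$$\alpha(z,u)=\int_0^{f(z)}\min(u,t^{-1/q})\,dt,\qquad\beta(z,u)=\int_0^{f(z)}(u-t^{-1/q})^+\,dt.$$

*Step 1: the sums of $\alpha$.* For $k\ge1$, apply Lemma 2 to $Z_i=(i,X_i,U_i)$, with $s=\eta k^2$ and the sets

$$\{(i,z,u):\ i\le n,\ z\in S,\ \Psi(z)>t,\ u>y\}.$$

Here $n\le N$, $S$ is a ball, $t>2^{-k}$ and $y\ge0$. On these sets $(z,u)\in G_k$, and they pick out at most $(j+1)^{v+3}$ subsets of $j$ points. By (12), the union over $k$ of the exceptional events has probability at most $C\rho$.

Now

$$\alpha(z,u)=\int_0^1\int_0^{t^{-1/q}}I\{g(z)>t,\ \Psi(z)>t,\ u>y\}\,dy\,dt.$$

Integrate the $k$-th bound over $2^{-k}<t\le2^{1-k}$ and $0<y<t^{-1/q}$, and sum over $k$. Outside the exceptional events this gives

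$$\Big|\sum_{i\le n}\alpha(X_i,U_i)-nE\alpha\Big|\le\eta NE\{Uf(X)\}+\eta\sum_{k\ge1}k^22^{-k(1-1/q)}.$$

Since $NE\{Uf(X)\}\le c^{1/q}$, the right side is at most $C_0\eta$.

*Step 2: the mean of $\beta$.* From $(u-y)^+\le u^qy^{1-q}$ we obtain $NE\beta\le cNEf(X)^{2-1/q}$. Choose $k_0$ with $2^{-k_0(1-1/q)}\le\eta$. Separating the cases $f\le2^{-k_0}$ and $f>2^{-k_0}$ gives

$$NE\beta\le c(\eta+M_{k_0})\le2c\eta$$

if $\rho_0$ is small enough.

*Step 3: the sums of $\beta$.* Outside an event of probability at most $\rho$, no observation lies in $G_0$, so $U_if(X_i)\le1$ for all $i\le N$. Also $\beta(z,u)\le uf(z)I\{u^qf(z)>1\}$. Hence

$$\sum_{i\le N}\beta(X_i,U_i)\le\sum_{k\ge1}2^{1-k}Q_k(f),\tag{13}$$

where $Q_k(f)$ is the number of observations $(z,u)$ with

$$2^{-k}<uf(z)\le2^{1-k},\qquad u^qf(z)>1.\tag{14}$$

Fix $k$, and let $x$ be the centre of $g$. We shall enclose the points (14) in a set $F_x$ that has bounded expected occupancy and belongs to a class with few traces.

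A point satisfying (14) lies in $G_k$ and has $u>y_0:=2^{(k-1)/(q-1)}$. Since $g$ is nonincreasing in the distance from $x$ and $NEg(X)\le1$, the point also satisfies

$$N\mu(S(x,\|x-z\|))\le1/g(z)<2^ku.\tag{15}$$

For $l\ge0$, put

$$y_l=2^ly_0,\qquad G_{k,l}=G_k\cap\{y_l<u\le2y_l\},\qquad\lambda_l(\cdot)=NP\{X\in\cdot\,,\ (X,U)\in G_{k,l}\}.$$

The moment assumption gives $\lambda_l\le cy_l^{-q}N\mu$. So, by (15), a point of $G_{k,l}$ satisfying (14) has

$$\lambda_l(S(x,\|x-z\|))\le c2^{k+1}y_l^{1-q}=4c\,2^{-l(q-1)}=:\theta_l.\tag{16}$$

The sum $\Theta=\sum_l\theta_l$ is finite and does not depend on $k$.

By (F2), choose $\tilde\lambda_l$, carried by at most $j_0\le C(1+M_k)^3$ points, that differs from $\lambda_l$ on every ball by at most $e_l=|\lambda_l|/(1+M_k)$. Note that $\sum_le_l\le1$. Define

$$S_{x,l}=\{z:\tilde\lambda_l(S(x,\|x-z\|))\le\theta_l+e_l\},\qquad F_x=\bigcup_{l\ge0}\{(z,u)\in G_{k,l}:z\in S_{x,l}\}.$$

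By (16), $F_x$ contains every point satisfying (14).

The set $S_{x,l}$ is a ball centred at $x$. It is either empty or an increasing union of closed balls, each of $\tilde\lambda_l$-measure at most $\theta_l+e_l$. Therefore $\lambda_l(S_{x,l})\le\theta_l+2e_l$, and

$$NP\{(X,U)\in F_x\}\le\min(M_k,\Theta+2).$$

Whether a given point of $G_{k,l}$ lies in $F_x$ is decided by comparing its distance from $x$ with the distances from $x$ to the atoms of $\tilde\lambda_l$. By (F1), the class $\{F_x:x\in\mathbb R^d\}$ thus picks out at most $(jj_0+1)^v\le j_0^v(j+1)^v$ subsets of $j$ points.

Apply Lemma 2 to this class, with relative error $1$ and $s=\eta k^2$, and sum over $k$ using (12). Outside an event of probability at most $C\rho$,

$$Q_k(f)\le2\min(M_k,\Theta+2)+\eta k^2\quad\text{for all }k\text{ and }f.$$

By dominated convergence, $\sum_k2^{2-k}\min(2^{2qk}\rho,\Theta+2)\le\eta$ if $\rho_0$ is small enough. So (13) is at most $C_0\eta$.

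As $\beta\ge0$, the three steps together prove (9) once $\eta$ is small enough. Q.E.D.

**LEMMA 3.** *Let the noise be uniformly generalized Gaussian, and let $\delta>0$. There are $C,\gamma>0$ with the following property. If $D$ is a Borel set with $N\mu(D)\le M$ and $0<\tau\le1$, then, outside an event of probability at most*

$$CM(1+M)^{v+2}e^{-\gamma/\tau},$$

*(9) holds for $U=1$ and $U=Y$, for all $n\le N$, and for all $f=gI_D$ with $g\in\mathcal G_N$ and $g\le\tau$.*

*Proof.* Fix $0<\eta\le1$. Apply Lemma 2, with $s=\eta/\tau$, to the sets $\{(i,z):i\le n,\ z\in S\cap D,\ m(z)>y\}$, where $S$ is a ball and $y\in\mathbb R$. Take $S=\{g>t\}$ and integrate over $0<t<\tau$. Outside the exceptional event, the left side of (9) is at most $2\eta$ for $U=I\{m(X)>y\}$, whatever $y$. This includes $U=1$. Since $m=-c_m+\int_{-c_m}^{c_m}I\{m>y\}\,dy$, it is at most $6c_m\eta$ for $U=m(X)$.

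Next choose $\lambda>0$ so small that $E\{e^{\pm\lambda\varepsilon}\mid X\}\le e^{\lambda\eta}$. Given the $X_i$, Markov's inequality shows that each index set $H$ satisfies

$$\Big|\sum_{i\in H}\varepsilon_i\Big|\le\eta|H|+\eta/\tau\tag{17}$$

except with probability at most $2e^{-\lambda\eta/\tau}$. By (F1) and the moment bound (11), the expected number of distinct nonempty sets $H=\{i\le n:X_i\in S\cap D\}$ is at most $CM(1+M)^{v+1}$. If (17) holds for all of them, integration over $t$ gives

$$\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|\le\eta\sum_{i\le n}f(X_i)+\eta\le4\eta.$$

Take $\eta$ small. Q.E.D.

The necessity statements come from the effect of a single large error.

**LEMMA 4.** *Let $\varepsilon=\sigma U$, where $U\ge0$, $EU<\infty$, $P\{U>0\}\le1/2$, and $\sigma$ is a fair sign independent of $(X,U)$. For a set $J$ of positive integers, put*

$$\Lambda(J)=E\sup\{n\in J:U\psi_n(X)\ge1\},\qquad\sup\emptyset=0.$$

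*Then*

$$P\{\Delta_n\ge1/3\text{ for some }n\in J\}\ge(1-e^{-\Lambda(J)})/4.$$

*Proof.* Let $E_i$ be the event that $U_i\psi_n(X_i)\ge1$ for some $n\in J$ with $n\ge i$. These events are independent, $P(E_i)\le1/2$, and $\sum_iP(E_i)=\Lambda(J)$. So one of them occurs with probability at least $1-e^{-\Lambda(J)}$.

Condition on $E_i$ being the first to occur, and on $(X_i,U_i)=(z,u)$. Let $n$ be the least index that witnesses $E_i$. The set $A'=\{x\in A:w_{n,x}(z)>\psi_n(z)/2\}$ has positive measure. Fix $x\in A'$.

For $j\ne i$, the conditioning at most doubles the expectation of $w_{n,x}(X_j)$. By Markov's inequality,

$$\sum_{j\le n,\ j\ne i}w_{n,x}(X_j)<1$$

with conditional probability at least $1/2$. When this happens, no term of the sum is truncated, so $\sum_{j\le n,\,j\ne i}K_n(x,X_j)\le b_n(x)$. This remains true if $b_n(x)=0$. The weight of $Y_i$ in (1) is then at least

$$w_{n,x}(z)/(1+w_{n,x}(z))\ge\psi_n(z)/3.$$

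Reversing $\sigma_i$ therefore changes $m_n(x)$ by at least $2/3$. So $|m_n(x)-m(x)|\ge1/3$ with conditional probability at least $1/4$.

By Fubini's theorem, the expected fraction of $A'$ on which the error is at least $1/3$ is at least $1/4$. This fraction is therefore positive with conditional probability at least $1/4$. Q.E.D.

*Proof of Theorems 1 and 2.* Define

$$R_n=\max_{U\in\{1,Y\}}\ \operatorname*{ess\,sup}_{x\in A}\Big|\sum_{i=1}^nU_iw_{n,x}(X_i)-nE\{Uw_{n,x}(X)\}\Big|.$$

Suppose that $R_n\le1/8$. Then $\sum_iw_{n,x}(X_i)\le3/8$ for almost every $x\in A$, so no term is truncated. If $b_n(x)=0$, this forces the denominator of (1) to vanish. If $b_n(x)>0$, then $\sum_iw_{n,x}(X_i)\ge1/8$ and

$$m_n(x)-\bar m_n(x)=\sum_i(Y_i-\bar m_n(x))\,w_{n,x}(X_i)\Big/\sum_iw_{n,x}(X_i).$$

The numerator has mean zero, and $|\bar m_n|\le c_m$. Consequently, on $\{R_n\le1/8\}$,

$$\text{either }\Delta_n=B_n=\infty,\quad\text{or}\quad|\Delta_n-B_n|\le8(1+c_m)R_n.\tag{18}$$

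So, whenever $R_n\to0$ in one of the three modes, $\Delta_n\to0$ in that mode if and only if $B_n\to0$. It remains to show that the stated conditions give $R_n\to0$, and that (5), (6) and (7) are necessary.

*A probability bound.* Let $J$ be a nonempty set of integers in $(N/2,N]$, and let $\Psi=\max_{n\in J}\psi_n$. For $n\in J$ we have $w_{n,x}\in\mathcal G_N$. For any sample and almost every $x\in A$, the inequality $w_{n,x}\le\Psi$ holds at all the sample points. By Fubini's theorem it also holds $\mu$-almost everywhere, for almost every $x\in A$. We claim that

$$P\{\max_{n\in J}R_n>\delta\}\le CNE\min\{1,T\phi(\Psi(X))\}^2,\tag{19}$$

where $T\ge1$ and $E\{T\mid X\}$ is bounded.

In Theorem 1, apply Lemma 1 to $U=1$, $Y^+$ and $Y^-$. This gives (19) with $T=(2+|Y|)^q$.

In Theorem 2(a), we take $T=1$ and $\phi=\phi_\theta$, with $\theta$ depending on $\delta$. Put $\rho=NE\phi_\theta(\Psi(X))^2$. We may assume that $\rho\le1$. For $k\ge0$, let $D_k=\{\Psi>\kappa2^{-k-1}\}$, so that

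$$N\mu(D_k)\le\rho\exp(\theta2^{k+2}/\kappa).$$

If the maximum of $w_{n,x}$ lies in $(2^{-k-1},2^{-k}]$, then all its positive values exceed $\kappa2^{-k-1}$. So $w_{n,x}$ may be replaced by $w_{n,x}I_{D_k}$. Lemma 3, with $\tau=2^{-k}$, bounds the left side of (19) by

$$C\rho\sum_{k\ge0}\exp\{(v+3)\theta2^{k+2}/\kappa-\gamma2^k\}.$$

The series converges if $4(v+3)\theta<\kappa\gamma$. This proves (19).

*Sufficiency.* Write $a_n=\phi(\psi_n(X))$.

Assume (5), and take $N=n$ and $J=\{n\}$. For any $s>0$,

$$nE\min(1,Ta_n)^2\le CE\{na_nI\{na_n>s\}\}+sE\{T\min(1,Ts/n)\}.$$

Letting $n\to\infty$ and then $s\to\infty$ shows that $R_n\to0$ in probability.

Assume (6), and put $H=\sup_nna_n$. Take $N=2^k$, and let $J$ consist of all integers in $(N/2,N]$. Then $\phi(\Psi(X))\le2H/N$, and

$$\sum_{k\ge0}2^k\min(1,2^{1-k}TH)^2\le8TH.$$

Since $E\{TH\}<\infty$, (19) and the Borel-Cantelli lemma give $R_n\to0$ almost surely.

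Assume (7), and let $H$ now be the supremum appearing there. Then $\sum_nnI\{a_n\ge y\}\le H/y$ for all $y>0$, so

$$\sum_nn\min(1,Ta_n)^2=\int_0^12s\sum_nnI\{a_n\ge s/T\}\,ds\le2TH.$$

By (19), $R_n\to0$ completely.

For Theorem 2(b), let $\tau_n=1/(4\operatorname{ess\,inf}_Anp_n)$, so that $\tau_n=o(1/\log n)$. For large $n$, $w_{n,x}\le\tau_n$ for almost every $x\in A$. Lemma 3, with $D=\mathbb R^d$ and $M=N=n$, gives

$$P\{R_n>\delta\}\le Cn^{v+3}e^{-\gamma/\tau_n},$$

which is summable.

*Necessity.* Let $\phi(t)=t^q$ or $\phi=\phi_\theta$. The kernel is now any kernel satisfying Condition 1.

Given Borel functions $t_1,t_2,\dots:\mathbb R^d\to[0,1]$, construct $U$ as follows. Conditionally on $X$, let $U=1/t_j(X)$ with probability $2^{-j-1}\phi(t_j(X))$, for $j\ge1$, and let $U=0$ otherwise. Then $P\{U>0\}\le1/2$. Also $E\{U^q\mid X\}\le1/2$ in the first case, and $E\{e^{\theta U}\mid X\}\le3/2$ in the second. So $\varepsilon=\sigma U$ belongs to the class under study, and Lemma 4 applies with

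$$\Lambda(J)=\sum_{j\ge1}2^{-j-1}E\big\{\phi(t_j(X))\sup\{n\in J:\psi_n(X)\ge t_j(X)\}\big\},\tag{20}$$

where $0\cdot\infty=0$.

Suppose that (6) fails. Choose $r_j$ with $E\max_{n\le r_j}na_n\ge2^j$. Let $t_j(z)=\psi_n(z)$, where $n\le r_j$ is the least maximizer of $n\phi(\psi_n(z))$. By (20), $\Lambda(\{1,2,\dots\})=\infty$. Hence $\Lambda(\{k,k+1,\dots\})=\infty$ for every $k$. Lemma 4 gives $P\{\limsup\Delta_n\ge1/3\}\ge1/4$.

Suppose that (7) fails. By monotone convergence, choose $r_j$ so that the left side of (7), with the sum restricted to $n\le r_j$, is at least $2^j$. The restricted supremum is attained at one of the values $t=\psi_n(z)$, $n\le r_j$. Let $t_j(z)$ be the first such value. Then (20) gives $\sum_n\Lambda(\{n\})=\infty$, and Lemma 4 gives $\sum_nP\{\Delta_n\ge1/3\}=\infty$.

Suppose finally that (5) fails. If $nEa_n$ is unbounded, choose $n_j$ with $n_jEa_{n_j}\ge2^j$, and put $t_j=\psi_{n_j}$. Then $n_j\to\infty$ and $\Lambda(\{n_j\})\ge1/2$.

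If $nEa_n$ is bounded, then for some $\gamma>0$ we can successively choose sets $D_j$ and integers $n_j$, starting from $n_0=1$, such that

$$\mu(D_j)\le\gamma2^{-j}/n_{j-1},\qquad n_j\int_{D_j}\phi(\psi_{n_j})\,d\mu\ge2\gamma.$$

Since $\phi\le1$, the $n_j$ increase to infinity. The sets $D_j'=D_j\setminus\bigcup_{i>j}D_i$ are disjoint, and $n_j\int_{D_j'}\phi(\psi_{n_j})\,d\mu\ge\gamma$. Let all the functions $t_i$ equal $\sum_j\psi_{n_j}I_{D_j'}$. Then $\Lambda(\{n_j\})\ge\gamma/2$.

In both cases, Lemma 4 shows that $\Delta_n$ does not tend to zero in probability. Q.E.D.

*Proof of Theorem 3.* Assume Condition 2, and let $x\in A$. For $0<t<1$, the set $\{K_n(x,\cdot)>t\}$ is a ball centred at $x$, of some radius $r(t)$. Its measure is at least $a'\min(1,r(t))^d$, where $a'=a\min(1,r_0)^d$. Since $V_n=\int_0^1\min(1,r(t))^d\,dt$, we obtain

$$p_n(x)\ge a'V_n,\qquad x\in A.\tag{21}$$

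Each of the conditions in (a), (b) and (c) implies $nV_n\to\infty$. So, for large $n$, $b_n=4np_n$ on $A$, and

$$\psi_n\le1/(4a'nV_n),\qquad B_n\le\omega(r)+2c_mL(r/h_n)/(a'V_n)\quad\text{for all }r>0.\tag{22}$$

Here $\omega(r)$ is the supremum of $|m(z)-m(x)|$ over $x,z$ in the support of $\mu$ with $x\in A$ and $\|z-x\|\le r$. By compactness, $\omega(r)\to0$ as $r\to0$. Thus (8) gives $B_n\to0$.

In case (a), apply Theorem 2(b). In cases (b) and (c), (22) gives (6) and (7) respectively, since finitely many indices do not affect these conditions. Theorem 1 then applies.

For the converse, let $\mu$ be uniform on $A=S(0,1/2)$, and let $m(z)=\min(\|z\|,1)$. For $x\in A$ and $r\le1$ we have $x+r(A-x)\subset A\cap S(x,r)$, so Condition 2 holds. Since $A\subset S(x,1)$, we also have $p_n(x)\le2^dV_n$. Considering points $x$ within $u^*h_n$ of $z$, we find that

$$\psi_n(z)\ge\tau_n:=\min\{1,\ L(u^*)/(2^{d+2}nV_n)\},\qquad z\in A.$$

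In every mode of convergence, Theorems 1 and 2 give (5), so $n\phi(\tau_n)$ is bounded. For $\phi(t)=t^q$, this is the condition in (b). For $\phi=\phi_\theta$, with $\theta$ arbitrarily small, it yields the condition in (a). Under complete convergence, (7) yields the condition in (c).

With these conditions established, (21) and the preceding proof show that $R_n\to0$ in probability. So $B_n\to0$ by (18). For large $n$ and $\|x\|\le r/2$,

$$\bar m_n(x)\ge\frac{L(r/h_n)}{2^dV_n}\,E\big\{\|X\|\,I\{\|X\|\le r/2\}\big\}.$$

As $m(x)\to0$ when $x\to0$, the right side is a lower bound for $B_n$. This proves (8). Q.E.D.

*Proof of the Corollary.* Assume the two bandwidth conditions. We may replace $A$ by its intersection with the support of $\mu$. By compactness, $c_s=\inf_{x\in A}\mu(S(x,s))>0$ for every $s>0$. Hence

$$p_n(x)\ge c_s\exp(-s^2/h_n^2),\qquad x\in A.$$

If $s$ is small enough, this is at least $c_sn^{-1+1/q}$ for all large $n$. So $\psi_n\le Cn^{-1/q}$, and (6) holds. Taking $s=r/2$ gives, for large $n$,

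$$B_n\le\omega(r)+2c_mc_{r/2}^{-1}\exp(-3r^2/(4h_n^2)).$$

Thus $B_n\to0$, and Theorem 1(b) applies.

Conversely, Theorem 3 shows that $h_n\to0$ is necessary. Suppose that $\liminf h_n^2\log n=0$. Then $\liminf nL(s/h_n)=0$ for every $s>0$. Choose increasing integers $n_k\ge2^{k+1}$ with $n_kL(2^{-k-1}/h_{n_k})\le1$.

Let $\mu$ put mass $1/n_k$ at $x_k=(2^{-k},0,\dots,0)$, for $k\ge1$, and the remaining mass at the origin. Let $A$ be its support. Then $n_kp_{n_k}(x_k)\le2$, so $\psi_{n_k}(x_k)\ge1/8$. The integral of $n_k\psi_{n_k}^q$ over $\{x_k\}$ is therefore at least $8^{-q}$, although $\mu(\{x_k\})\to0$. So (5) fails. Q.E.D.

## RÉSUMÉ

On étudie l'estimateur de Nadaraya-Watson d'une régression bornée, pour un noyau borné, fonction décroissante d'une norme $\ell_p$ ($p$ entier ou infini). Pour une loi quelconque de $X$, on caractérise la convergence uniforme en probabilité, presque sûre et complète sur la classe des bruits ayant un moment conditionnel borné d'ordre $q>1$. Des critères analogues valent pour les bruits gaussiens généralisés lorsque les valeurs non nulles du noyau sont minorées par une constante strictement positive. Pour la classe de lois considérée par Devroye (1978), on en déduit des conditions nécessaires et suffisantes explicites sur le noyau et la fenêtre.
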